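\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\T}{\ten{T}}
\newcommand{\W}{\ten{W}}
\newcommand{\Y}{\ten{Y}}
\newcommand{\Z}{\ten{Z}}
\newcommand{\X}{\mat{X}}
\newcommand{\I}{\mat{I}}
\newcommand{\M}{\mat{M}}
\newcommand{\N}{\mat{N}}
\newcommand{\K}{\mat{K}}
\newcommand{\A}{\mat{A}}
\newcommand{\V}{\mat{V}}
\renewcommand{\P}{\mat{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}

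\title{Optimal Explained-Variance Guarantees for\\ Higher-Order Low-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of the variance of tensor-valued responses can be explained in polynomial time under a multilinear rank constraint. For outputs of order $p$, the known guarantee is a factor $p+1$ on the residual. The zero predictor meets it whenever the best model explains at most $p/(p+1)$ of the variance. We give an algorithm whose guarantee holds at every noise level: if the best model explains a fraction $\rho$, it finds a model of the same ranks that explains $(1-\varepsilon)\rho^{p+1}$, for all dimensions, ranks and designs. With ranks larger by a factor $O(p\,\rho^{-p/(p+1)})$, it explains a constant multiple of $\rho$. Under the Small-Set Expansion Hypothesis, both exponents are optimal for every $p\geq2$. When $\rho$ is fixed and $p$ grows, a second algorithm explains $\exp(-O(p^{3/4}\log p))$. The results cover kernel regression and Tucker approximation.
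\end{abstract}

\section{Introduction}

Responses with a tensor structure are common in neuroimaging, signal processing and spatio-temporal forecasting. A natural way to use this structure is to fit a linear model whose regression tensor has low multilinear rank. The resulting least squares problem contains best Tucker approximation and is NP-hard \citep{hillar}. For outputs of order $p$, \citet{holrr} proposed the HOLRR algorithm and proved that its loss is at most $p+1$ times the optimal loss. This extends the classical bound for the higher-order SVD (HOSVD) of \citet{hosvd}.

Such a bound is informative only if the data are nearly of low rank. With matrix outputs, it does not separate HOLRR from the zero predictor unless the best model explains more than two thirds of the variance. Regression data are often much noisier than that, and the algorithm can then really fail. In Section~\ref{sec:formulation} we give a small example where the best model explains a quarter of the variance, while HOLRR followed by alternating least squares explains an arbitrarily small fraction.

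We therefore ask: \emph{if some model of the prescribed ranks explains a fraction $\rho$ of the variance, how much can an efficient algorithm explain?} We obtain three answers.
\begin{itemize}
\item The fraction $(1-\varepsilon)\rho^{p+1}$ can always be reached at the prescribed ranks (Theorem~\ref{thm:main}). The HOSVD bound $1-(p+1)(1-\rho)$ is the tangent to $\rho^{p+1}$ at $\rho=1$. Multiplying the ranks by $O(p\,\rho^{-p/(p+1)})$ gives a constant multiple of $\rho$. The algorithm uses only SVDs of unfoldings and entrywise shrinkage.
\item For every $p\geq2$, neither exponent can be improved in polynomial time, assuming the Small-Set Expansion Hypothesis (Theorem~\ref{thm:hard}).
\item For fixed $\rho$, the decay in $p$ need not be exponential. Rounding the modes in a correlated way reaches $\exp(-O(p^{3/4}\log p))$ (Theorem~\ref{thm:high}).
\end{itemize}
Taking the identity as design matrix gives the same statements for the Tucker approximation of tensors of order $p+1$. To our knowledge, these are the first polynomial-time guarantees at the prescribed ranks that are positive for every $\rho>0$ and depend on neither the dimensions nor the ranks.

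\paragraph{Related work.}
\citet{fahrbach} showed that the factor $p+1$ is tight for HOSVD, for its sequentially truncated version and for higher-order orthogonal iteration. Improving it is among the problems listed by \citet{amsel}, and the convergence of the alternating schemes is studied by \citet{li}. Relative error $1+\varepsilon$ is attainable with larger output ranks, or in time exponential in the ranks \citep{song,mahankali}. Multiplicative guarantees on the captured norm are known at rank one, with ratios that decay polynomially in the dimensions \citep{he}.

Convex methods usually penalize trace norms of the unfoldings \citep{romera}, and \citet{romera2} proposed a tighter relaxation. Ours averages over the unfoldings the squared spectral box norm of \citet{mcdonald}, a smoothed spectral $k$-support norm. We solve it by the reweighting scheme of \citet{argyriou}, with a convergence argument in the style of \citet{beck}. What is new is the rounding guarantee, a noncommutative counterpart of linear programming rounding for dense subgraphs (see \citealp{feige}). Our lower bound starts from a theorem of \citet{rst} and uses the link between expansion and hypercontractivity studied by \citet{barak}. The last result combines Gaussian rounding \citep{gw} with an idea from quantum de Finetti theorems, that of measuring some tensor factors to learn about the others \citep{brandao}.

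\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algo} formulates the problem and gives the algorithm with its guarantee, and Section~\ref{sec:kernel} treats kernels. The lower bound is proved in Section~\ref{sec:hard}. Outputs of high order are considered in Section~\ref{sec:high}.

\section{Preliminaries}
\label{sec:prelim}

Matrices are written in bold capitals and tensors in bold calligraphic capitals. We write $\norm{\cdot}$ for the Frobenius norm, $\norm{\cdot}_{\rm op}$ for the operator norm and $\preceq$ for the positive semidefinite order. Functions of symmetric matrices, such as $\min(\M,\I)$, act on eigenvalues. All projections are orthogonal. We count arithmetic operations and treat eigendecompositions as exact.

\subsection{Tensors and Tucker Decomposition}

We refer to \citet{kolda} for background. Throughout, $q=p+1$, and the modes of a tensor $\T\in\R^{d_0\times\cdots\times d_p}$ are numbered from $0$ to $p$. Its mode-$i$ unfolding is $\mat T_{(i)}$, and $\T\times_i\M$ is the tensor with unfolding $\M\mat T_{(i)}$. We write $\M^{[i]}$ for the operator $\T\mapsto\T\times_i\M$. More generally, an operator defined on some of the modes acts as the identity on the others.

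\paragraph{Multilinear rank.}
The notation $\rank(\T)\leq(R_0,\dots,R_p)$ means that $\rank(\mat T_{(i)})\leq R_i$ for all $i$. For symmetric matrices $\M_i$ of size $d_i$, let
\[
F(\M_0,\dots,\M_p)=\ip{\T}{(\M_0\otimes\cdots\otimes\M_p)\T}.
\]
If the $\P_i$ are projections, the tensor $(\P_0\otimes\cdots\otimes\P_p)\T$ is at squared distance $\norm{\T}^2-F(\P_0,\dots,\P_p)$ from $\T$. A best approximation of rank at most $(R_0,\dots,R_p)$, where $1\leq R_i\leq d_i$, is obtained by maximizing $F$ over projections of ranks $R_i$.

\paragraph{Spectral distribution.}
Suppose that $\norm{\T}=1$. Expand $\T$ in the product of orthonormal eigenbases of $\M_0,\dots,\M_p$, and draw a multi-index $x$ with probability equal to the squared coefficient at $x$. Let $m_i$ be the eigenvalue of $\M_i$ with index $x_i$. We call this the \emph{spectral distribution}. It satisfies
\begin{equation}\label{eq:spectral}
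F(\M_0,\dots,\M_p)=\E\,[m_0m_1\cdots m_p].
\end{equation}

\subsection{Fractional Projections}

Let $\F(R)$ be the set of symmetric matrices with $0\preceq\M\preceq\I$ and $\Tr\M\leq R$. Such matrices can be turned into projections at no cost.

\begin{proposition}\label{prop:round}
Let $\M_i\in\F(R_i)$ with $R_i$ integers. For $i=0,\dots,p$ in turn, replace $\M_i$ by the projection onto the top $\min(R_i,d_i)$ eigenvectors of
\[
\mat G_i=\mat T_{(i)}\Big(\bigotimes_{j\neq i}\M_j\Big)\mat T_{(i)}^\top .
\]
None of these steps decreases $F$.
\end{proposition}
\begin{proof}
We have $F=\Tr(\M_i\mat G_i)$ and $\mat G_i\succeq0$. In an eigenbasis of $\mat G_i$, the diagonal entries of $\M_i$ lie in $[0,1]$ and sum to at most $R_i$. So $F$ is at most the sum of the $\min(R_i,d_i)$ largest eigenvalues of $\mat G_i$.
\end{proof}

\section{Explained Variance for Tensor-Valued Functions}
\label{sec:algo}

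\subsection{Problem Formulation}
\label{sec:formulation}

We are given inputs $\X\in\R^{N\times d_0}$, stacked outputs $\Y\in\R^{N\times d_1\times\cdots\times d_p}$, and $\gamma\geq0$ such that $\mat S=\X^\top\X+\gamma\I$ is invertible. The problem of \citet{holrr} is
\begin{equation}\label{eq:problem}
\min_{\W}\ \Loss(\W)=\norm{\W\times_0\X-\Y}^2+\gamma\norm{\W}^2
\quad\text{s.t.}\quad\rank(\W)\leq(R_0,\dots,R_p).
\end{equation}
Set $\T=\Y\times_0\mat S^{-1/2}\X^\top$, which we assume is nonzero. Completing the square gives
\begin{equation}\label{eq:whiten}
\Loss(\W)=\norm{\Y}^2-\norm{\T}^2+\norm{\W\times_0\mat S^{1/2}-\T}^2 .
\end{equation}
Thus $\norm{\T}^2$ is the decrease in loss achieved without any rank constraint. The \emph{explained variance} of $\W$ is
\[
\rho(\W)=\frac{\Loss(0)-\Loss(\W)}{\norm{\T}^2},
\]
and we put $\rho^*=\rho(\W^*)$ for a solution $\W^*$ of~\eqref{eq:problem}. Multiplication by $\mat S^{1/2}$ preserves multilinear rank, so $\rho^*$ is the maximum of $F/\norm{\T}^2$ over projections of ranks $R_i$.

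One could normalize by $\norm{\Y}^2$ instead. Since $\norm{\T}\leq\norm{\Y}$, a bound of the form $\rho(\W)\geq(1-\varepsilon)(\rho^*)^q$ implies the same bound in that normalization.

\paragraph{Comparison with HOLRR.}
Take $p=2$, $\X=\I$, $\gamma=0$ and ranks $(1,1,1)$, so that HOLRR is the truncated HOSVD of $\Y$. Let $e$, $f$ and $u_{ij}$, for $i\in\{0,1,2\}$ and $j\in\{1,2\}$, be an orthonormal basis of $\R^8$. Consider
\begin{align*}
\Y={}&e\otimes e\otimes e+\varepsilon\,f\otimes f\otimes f\\
&+\frac1{\sqrt2}\sum_{j=1}^2\big(f\otimes u_{0j}\otimes u_{0j}+u_{1j}\otimes f\otimes u_{1j}+u_{2j}\otimes u_{2j}\otimes f\big).
\end{align*}
The Gram matrix of each unfolding is diagonal, with largest entry $1+\varepsilon^2$ at $f$. So HOLRR returns $\varepsilon f\otimes f\otimes f$ and explains $\varepsilon^2/(4+\varepsilon^2)$. Contracting $\Y$ with $f$ in any two modes gives $\varepsilon f$, so alternating least squares stays at this point. Yet $\rho^*\geq1/(4+\varepsilon^2)$.

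\subsection{Harmonic Mean Regression}

\paragraph{Problem reformulation.}
Normalize $\norm{\T}=1$. For positive definite $\M_i\in\F(R_i)$, define
\begin{equation}\label{eq:h}
\A=\frac1q\sum_{i=0}^p(\M_i^{-1})^{[i]},\qquad
h=\ip{\T}{\A^{-1}\T}=\max_{\Z}\ 2\ip{\T}{\Z}-\ip{\Z}{\A\Z}.
\end{equation}
Under the spectral distribution, $h$ is the expected harmonic mean of $m_0,\dots,m_p$. The harmonic mean agrees with the product on $\{0,1\}^q$, so $h$ extends the objective $F$ from projections to fractional projections. Unlike $F$ it is concave, because the expression maximized in~\eqref{eq:h} is jointly concave in $\Z$ and the $\M_i$. The next proposition bounds the loss in returning from $h$ to $F$.

\begin{proposition}\label{prop:gap}
For positive definite $\M_i\preceq\I$ and any $\lambda\geq1$,
\begin{align*}
F(\M_0,\dots,\M_p)&\geq h^q,\\
F\big(\min(\lambda\M_0,\I),\dots,\min(\lambda\M_p,\I)\big)&\geq\min\Big\{\frac h2,\Big(\frac{\lambda h}{2q}\Big)^q\Big\}.
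\end{align*}
\end{proposition}
\begin{proof}
Let $y\in(0,1]$ be the harmonic mean of the $m_i$, so that $h=\E y$. The geometric mean is at least $y$. By~\eqref{eq:spectral} and Jensen's inequality, $F\geq\E y^q\geq h^q$.

Next, every $m_i$ is at least $y/q$, so $\prod_i\min(\lambda m_i,1)\geq\min\{1,(\lambda y/q)^q\}$. When $y\geq h/2$, the right-hand side is at least $y\min\{1,(\lambda/q)^q(h/2)^{q-1}\}$. The second claim follows from $\E[y\,1_{y\geq h/2}]\geq h/2$.
\end{proof}

\paragraph{HMR algorithm.}
We maximize~\eqref{eq:h} alternately over $\Z$ and the $\M_i$. Fix $\eta\in(0,1/2)$, set $\mu=\eta\min_iR_i/d_i$, and restrict $\M_i$ to
\[
\F_i=\{\M\in\F(R_i):\M\succeq\mu\I\}.
\]
The optimal $\Z$ is $\A^{-1}\T$, an entrywise shrinkage of $\T$ in the product eigenbasis. The optimal $\M_i$ is also explicit.

\begin{proposition}\label{prop:update}
Let $\mat Z_{(i)}\mat Z_{(i)}^\top=\sum_{j=1}^{d_i}\sigma_j^2u_ju_j^\top$ be an eigendecomposition. Put $m_j(\tau)=\min\{1,\max\{\mu,\sigma_j/\tau\}\}$, extended to $\tau=0$ by continuity, and take the least $\tau\geq0$ with $\sum_jm_j(\tau)\leq R_i$. Then $\M=\sum_jm_j(\tau)u_ju_j^\top$ minimizes $\ip{\Z}{(\M^{-1})^{[i]}\Z}$ over $\F_i$. Moreover, with $\ten B=(\M^{-1})^{[i]}\Z$, every projection $\P$ of rank at most $R_i$ satisfies
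\begin{equation}\label{eq:firstorder}
(1-\eta)\norm{\P^{[i]}\ten B}^2\leq\ip{\Z}{\ten B}.
\end{equation}
\end{proposition}
\begin{proof}
In the basis $(u_j)$ the objective is $\sum_j\sigma_j^2(\M^{-1})_{jj}\geq\sum_j\sigma_j^2/\M_{jj}$. The diagonal part of a matrix in $\F_i$ is in $\F_i$, so we may take $\M$ diagonal. The value $m_j(\tau)$ minimizes $\sigma_j^2/m+\tau^2m$ on $[\mu,1]$, and the trace constraint is tight if $\tau>0$. This proves optimality.

The derivative of the objective at $\M$ towards any $\M'\in\F_i$ is therefore nonnegative, which reads $\ip{\ten B}{\M'^{[i]}\ten B}\leq\ip{\Z}{\ten B}$. The matrix $\M'=(1-\eta)\P+\mu\I$ belongs to $\F_i$, since $\mu\leq\eta$ and $\mu d_i\leq\eta R_i$. This gives~\eqref{eq:firstorder}.
\end{proof}

Algorithm~\ref{alg:hmr} states the whole procedure, which we call harmonic mean regression (HMR). Taking $\lambda=1$ gives a feasible point of~\eqref{eq:problem}.

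\begin{algorithm}
\caption{\texttt{HMR}}\label{alg:hmr}
\begin{algorithmic}[1]
\REQUIRE $\X$, $\Y$, $\gamma$, ranks $(R_0,\dots,R_p)$, accuracy $\eta$, integer $\lambda\geq1$.
\STATE $\T\leftarrow\Y\times_0\mat S^{-1/2}\X^\top$, and $\M_i\leftarrow\mu\I$ for all $i$
\FOR{$t=1$ {\bfseries to} $\lceil16/(\mu\eta)\rceil$}
\STATE $\Z\leftarrow\A^{-1}\T$, with $\A$ as in~\eqref{eq:h}
\STATE update every $\M_i$ from $\Z$ by Proposition~\ref{prop:update}
\ENDFOR
\STATE round the matrices $\min(\lambda\M_i,\I)\in\F(\lambda R_i)$ to projections $\P_i$ by Proposition~\ref{prop:round}
\STATE {\bfseries return} $\W=\T\times_0\mat S^{-1/2}\P_0\times_1\P_1\cdots\times_p\P_p$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

\paragraph{Complexity analysis.}
Line~1 costs as much as a ridge regression. Each iteration, and the final rounding, takes $O(d_0\cdots d_p\sum_id_i+\sum_id_i^3)$ operations up to a factor $q$, comparable to a full HOSVD. There are $O(\eta^{-2}\max_id_i/R_i)$ iterations. This number does not depend on $\rho^*$, on spectral gaps or on the conditioning of $\X$.

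\paragraph{Approximation guarantees.}
We can now prove the main result. Choosing $\eta=\varepsilon/(2q)$ gives the bound stated in the introduction.

\begin{theorem}\label{thm:main}
Let $\rho_\eta=(1-2\eta)\rho^*$. The tensor $\W$ returned by Algorithm~\ref{alg:hmr} has rank at most $(\lambda R_0,\dots,\lambda R_p)$ and satisfies
\[
\rho(\W)\geq\rho_\eta^{\,p+1}
\qquad\text{and}\qquad
\rho(\W)\geq\min\Big\{\frac{\rho_\eta}2,\Big(\frac{\lambda\rho_\eta}{2(p+1)}\Big)^{p+1}\Big\}.
\]
\end{theorem}
\begin{proof}
The matrices $\M_i$ do not depend on the scale of $\T$, so let $\norm{\T}=1$. By~\eqref{eq:whiten}, $\rho(\W)=F(\P_0,\dots,\P_p)$. In view of Propositions~\ref{prop:round} and~\ref{prop:gap}, and of $\min(\lambda\M_i,\I)\succeq\M_i$, it suffices to show that $h\geq\rho_\eta$ when the loop ends.

Consider one iteration. Write $\A,h$ for the values before it and $\M_i',\A',h'$ for those after it. Let $\Z=\A^{-1}\T$ and define
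\[
\ten E=\T-\A'\Z,\qquad
v=2\ip{\T}{\Z}-\ip{\Z}{\A'\Z}=\ip{\Z}{\A'\Z}+2\ip{\ten E}{\Z}.
\]
The update minimizes $\ip{\Z}{\A'\Z}$, so $v\geq h$. Since $\A'\preceq\mu^{-1}\I$,
\begin{equation}\label{eq:gain}
h'=v+\ip{\ten E}{\A'^{-1}\ten E}\geq v+\mu\norm{\ten E}^2 .
\end{equation}
In particular $h$ never decreases.

Let $\P_i^*$ be optimal projections and $\T^*=(\P_0^*\otimes\cdots\otimes\P_p^*)\T$, so that $\ip{\T}{\T^*}=\norm{\T^*}^2=\rho^*$. Put $\Z^*=(1-\eta)\T^*$, $a=(1-\eta)\rho^*$ and $\ten B_i=(\M_i'^{-1})^{[i]}\Z$. As $\T^*$ is fixed by $\P_i^*$, inequality~\eqref{eq:firstorder} gives
\[
2\ip{\ten B_i}{\Z^*}\leq(1-\eta)\big(\norm{\P_i^{*[i]}\ten B_i}^2+\norm{\T^*}^2\big)\leq\ip{\Z}{\ten B_i}+a .
\]
Averaging over $i$ yields $2\ip{\A'\Z}{\Z^*}\leq\ip{\Z}{\A'\Z}+a$. Since $a=\ip{\T}{\Z^*}=\ip{\ten E+\A'\Z}{\Z^*}$, it follows that
\begin{equation}\label{eq:certificate}
a\leq v+2\ip{\ten E}{\Z^*-\Z}.
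\end{equation}

Suppose that $h'<a$. From $\A\succeq\I$ we get $\norm{\Z}^2\leq h\leq\rho^*$, so~\eqref{eq:certificate} gives $a-v\leq4\sqrt{\rho^*}\norm{\ten E}$. Write $\delta(z)=(a-z)/\rho^*$. Then~\eqref{eq:gain} implies $\delta(h')\leq\delta(v)-\mu\,\delta(v)^2/16$, and hence
\[
\frac1{\delta(h')}\geq\frac1{\delta(v)}+\frac\mu{16}\geq\frac1{\delta(h)}+\frac\mu{16}.
\]
After $t\geq16/(\mu\eta)$ iterations, either $h\geq a$ or $\delta(h)\leq16/(\mu t)\leq\eta$. In both cases $h\geq(1-2\eta)\rho^*$.
\end{proof}

Two consequences are immediate. For $\lambda=1$, identity~\eqref{eq:whiten} gives
\[
\Loss(\W)\leq\big(1+\rho^*+\cdots+(\rho^*)^p\big)\Loss(\W^*)+2q\eta\norm{\Y}^2,
\]
and the factor in front of $\Loss(\W^*)$ is below $p+1$ whenever $\rho^*<1$. For $\lambda\geq2q\,(\rho^*)^{-p/(p+1)}$ and $\eta=1/(4q)$, we get $\rho(\W)\geq\rho^*/4$.

\section{HMR Kernel Extension}
\label{sec:kernel}

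Replace $\X$ by the feature matrix $\boldsymbol\Phi$ of a kernel, possibly of infinite width, and let $\K=\boldsymbol\Phi\boldsymbol\Phi^\top$ and $\gamma>0$. Negative powers of $\K$ are taken on its range. Let $\mathbf k_{\mathbf x}$ be the vector of kernel values between $\mathbf x$ and the training inputs.

\begin{proposition}
Run Algorithm~\ref{alg:hmr} with $\T_{\K}=\Y\times_0\K^{1/2}(\K+\gamma\I)^{-1/2}$ in place of $\T$, and set
\[
\ten C=\T_{\K}\times_0(\K+\gamma\I)^{-1/2}\K^{-1/2}\P_0\times_1\P_1\cdots\times_p\P_p .
\]
The predictor $\mathbf x\mapsto\ten C\times_0\mathbf k_{\mathbf x}^\top$ satisfies the bounds of Theorem~\ref{thm:main} for problem~\eqref{eq:problem} in the feature space.
\end{proposition}
\begin{proof}
The map $\mat U=\boldsymbol\Phi^\top\K^{-1/2}$ is a contraction. From $\mat S^{-1/2}\boldsymbol\Phi^\top=\boldsymbol\Phi^\top(\K+\gamma\I)^{-1/2}$ we get $\T=\T_{\K}\times_0\mat U$ and $\T_{\K}=\T\times_0\mat U^\top$. So $\mat U$ and $\mat U^\top$ carry approximations of either tensor to approximations of the other, without increasing ranks or errors. The two tensors therefore have the same norm and the same $\rho^*$. Applying $\mat S^{-1/2}\mat U$ to the computed approximation of $\T_{\K}$ gives $\W=\ten C\times_0\boldsymbol\Phi^\top$, which is the stated predictor.
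\end{proof}

\section{Optimality of the Exponents}
\label{sec:hard}

For $p=1$ the SVD solves~\eqref{eq:problem} exactly. For every larger $p$, we show that the exponents of Theorem~\ref{thm:main} are the best possible.

The Small-Set Expansion Hypothesis (SSEH) of \citet{rs} is the following. For every $\varepsilon>0$ there is $\delta>0$ such that it is NP-hard to tell whether a regular graph has a set of measure $\delta$ with expansion at most $\varepsilon$, or all such sets have expansion at least $1-\varepsilon$. We write $\rho^*(R)$ for the optimum when all ranks are bounded by $R$.

\begin{theorem}\label{thm:hard}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $p\geq2$ and $\beta\in(0,1)$. There are constants $a,C>0$ such that, for every $\delta\in\{1/2,1/3,\dots\}$, no randomized polynomial-time algorithm distinguishes between the following instances $(\Y,R)$ with $\X=\I$:
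\begin{itemize}
\item[(Y)] $\rho^*(R)\geq a\delta$;
\item[(N)] $\rho^*(\lambda R)\leq C(\lambda\delta)^{(p+1)(1-\beta)}$ for all integers $\lambda\geq1$.
\end{itemize}
Consequently, for any $b>0$ and $\varepsilon\in(0,1/2)$, no such algorithm guarantees $\rho(\W)\geq b(\rho^*)^{p+1-\varepsilon}$ at the prescribed ranks. Nor does any guarantee $\rho(\W)\geq b\rho^*$ with ranks multiplied by $(\rho^*)^{-p/(p+1)+\varepsilon}$.
\end{theorem}

The proof goes from graphs to distributions on $q$-tuples, and from these to tensors.

\subsection{From Graphs to Tuples}

For a weighted graph on a vertex set $V$, let $\pi$ be the stationary measure and $B$ the random walk operator. In this subsection, expectations, inner products and norms are those of $L^2(\pi)$, in which $B$ is self-adjoint.

\begin{theorem*}[\citealp{rst}]
Assume SSEH. There is $\alpha\in(0,1)$ such that, for all $\delta\in\{1/2,1/3,\dots\}$ and $\zeta>0$, it is NP-hard to distinguish between:
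\begin{itemize}
\item[(Y$'$)] some set $S$ has $\pi(S)=\delta$ and $\ip{1_S}{B1_S}\geq\delta/2$;
\item[(N$'$)] every set $S$ has $\ip{1_S}{B1_S}\leq\pi(S)^{1+\alpha}+\zeta$.
\end{itemize}
\end{theorem*}

This is their main theorem with the noise parameter fixed to a small constant. Their soundness condition bounds $\ip{1_S}{B1_S}-\zeta$ by the Gaussian noise stability of a set of measure $\pi(S)$, at a fixed correlation $r<1$. That quantity is at most $\pi(S)^{2/(1+r)}$ by hypercontractivity \citep{odonnell}.

Take $\zeta=\delta^q$ and an even integer $t\geq2q/(\alpha\beta)$. Let $\omega$ be the law of the endpoints of $q$ independent $t$-step walks from a common vertex drawn from $\pi$. For $f_i:V\to[0,1]$, put
\[
\Omega(f_0,\dots,f_p)=\sum_{v\in V^q}\omega(v)\prod_if_i(v_i)=\E\prod_iB^tf_i .
\]

\begin{proposition}\label{prop:tuples}
In case (Y$'$), $\Omega(1_S,\dots,1_S)\geq2^{-tq}\delta$. In case (N$'$), if $s\geq\delta$ and $\E f_i\leq s$ for all $i$, then $\Omega(f_0,\dots,f_p)\leq C_0s^{q(1-\beta)}$, where $C_0$ depends only on $q,\alpha,\beta,t$.
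\end{proposition}
\begin{proof}
In case (Y$'$), Jensen's inequality for the spectral measure of $B$ gives $\ip{1_S}{B^t1_S}\geq2^{-t}\delta$, because $t$ is even. So $B^t1_S$ has mean at least $2^{-t}$ on $S$. A second use of Jensen's inequality proves the claim.

Now assume (N$'$). Let $\tau=s^{1-\beta}$ and $\kappa=(2s^\beta)^{\alpha/2}$. We may assume $\kappa\leq1/4$, since otherwise $s$ is bounded below and a large $C_0$ suffices.

Let $g,g':V\to[0,1]$ have supports of measure at most $s^\beta$. We claim that
\begin{equation}\label{eq:sparse}
\ip{g}{Bg'}\leq\kappa\,(\norm{g}^2+\norm{g'}^2)+\zeta .
\end{equation}
Write the left side as the integral of $\ip{1_{g>x}}{B1_{g'>y}}$ over $(x,y)\in[0,1]^2$. Where $y\leq\kappa x$, bound the integrand by $\pi(g>x)$. This region contributes at most $\kappa\norm{g}^2/2$, and symmetrically the region $x\leq\kappa y$ contributes at most $\kappa\norm{g'}^2/2$. Elsewhere, applying (N$'$) to the union of the two level sets bounds the integrand by $\kappa^2(\pi(g>x)+\pi(g'>y))+\zeta$. There $y<x/\kappa$ and $x<y/\kappa$, so the contribution is at most $\kappa(\norm{g}^2+\norm{g'}^2)/2+\zeta$. This proves~\eqref{eq:sparse}.

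Let $f$ be one of the $f_i$. Define $g_0=(f-\tau)_+$ and $g_{j+1}=(Bg_j-\tau)_+$. By induction, $g_j$ takes values in $[0,1]$, has mean at most $s$, and satisfies $B^jf\leq g_j+(j+1)\tau$. By Markov's inequality its support has measure at most $s/\tau=s^\beta$. Since $\norm{g_{j+1}}^2\leq\ip{g_{j+1}}{Bg_j}$, inequality~\eqref{eq:sparse} gives $\norm{g_{j+1}}^2\leq2\kappa\norm{g_j}^2+2\zeta$. Hence
\[
\E g_t^q\leq\norm{g_t}^2\leq(2\kappa)^t+4\zeta\leq(4^t+4)s^q .
\]
It follows that $\E(B^tf)^q\leq2^q\big(\E g_t^q+(t+1)^q\tau^q\big)\leq C_0s^{q(1-\beta)}$. H\"older's inequality completes the proof.
\end{proof}

\subsection{From Tuples to Tensors}

A Tucker approximation may use arbitrary subspaces, whereas $\Omega$ only involves weights on vertices. Random signs remove this difference. The tensor has about $d^q$ entries and the subspaces have at most $qd^2$ parameters, which is where we need $q\geq3$.

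\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $L=|V|/\delta$, and let $n$ be an integer chosen below. Give each vertex $v$ a group of $n_v=n\lceil L\pi(v)\rceil\geq n$ coordinates, for a total of $d\leq2nL$. For a multi-index $x$ whose coordinates lie in the groups of $v=(v_0,\dots,v_p)$, set
\[
\Y_x=\xi_xD_x,\qquad D_x^2=\frac{\omega(v)}{n_{v_0}\cdots n_{v_p}}\leq n^{-q},
\]
where the $\xi_x$ are independent uniform signs. Then $\norm{\Y}=1$. As $\T$ is proportional to $\Y$, we evaluate $F$ on $\Y$. Let $R=2n|V|$. Rounding the entries to polynomially many bits has a negligible effect.

In case (Y$'$), the groups of $S$ contain at most $n(\delta L+|V|)=R$ coordinates. Projecting every mode onto them gives $F=\Omega(1_S,\dots,1_S)\geq2^{-tq}\delta$.

Consider case (N$'$). For projections $\P_i$, let $f_i(v)$ be the average diagonal entry of $\P_i$ on the group of $v$. Then $F(\P_0,\dots,\P_p)=\xi^\top\mat H\xi$, where $\mat H=\mat D(\P_0\otimes\cdots\otimes\P_p)\mat D$ and $\mat D=\mathrm{diag}(D_x)$. We have
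\[
\Tr\mat H=\Omega(f_0,\dots,f_p),\qquad
\norm{\mat H}_{\rm op}\leq n^{-q},\qquad
\norm{\mat H}^2\leq\norm{\mat H}_{\rm op}\Tr\mat H\leq n^{-q}.
\]
By the Hanson--Wright inequality \citep{rv}, for an absolute constant $c_0>0$,
\[
\Pr\big(|\xi^\top\mat H\xi-\Tr\mat H|>\zeta\big)
\leq2\exp\Big(-c_0\min\Big\{\frac{\zeta^2}{\norm{\mat H}^2},\frac{\zeta}{\norm{\mat H}_{\rm op}}\Big\}\Big)
\leq2e^{-c_0\zeta^2n^q}.
\]
The projections of $\R^d$ have a $(\zeta/q)$-net in operator norm of size at most $(3q/\zeta)^{d^2}$. Moving every $\P_i$ to this net changes each of $\xi^\top\mat H\xi$ and $\Tr\mat H$ by at most $\zeta$. Since $q\geq3$ and $d\leq2nL$, a union bound succeeds once $n$ is a large constant multiple of $qL^2\zeta^{-2}\log(3q/\zeta)$. The tensor then has polynomial size, and with probability at least $0.99$,
\[
F(\P_0,\dots,\P_p)\leq\Omega(f_0,\dots,f_p)+3\zeta\quad\text{for all projections }\P_i.
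\]
If $\rank\P_i\leq\lambda R$, then $\E f_i\leq\Tr\P_i/(nL)\leq2\lambda\delta$. Proposition~\ref{prop:tuples} with $s=2\lambda\delta$ now gives (N).

For the two consequences, run the supposed algorithm and check the ranks and the value of its output. In case (Y), the first algorithm would reach $b(a\delta)^{q-\varepsilon}$ with $\lambda=1$. The second would reach $ab\delta$ with $\lambda=\lceil(a\delta)^{-p/q+\varepsilon}\rceil$, for which the bound in (N) is $O(\delta^{(1+q\varepsilon)(1-\beta)})$. Taking $\beta$ and then $\delta$ small enough makes both outcomes impossible in case (N).
\end{proof}

\section{Outputs of High Order}
\label{sec:high}

Theorem~\ref{thm:hard} fixes the order and lets $\rho^*$ tend to zero. In the opposite regime, where $\rho^*$ is fixed and the order grows, one can do much better than $(\rho^*)^q$. We discard modes of dimension one, so the tensor has at least $2^q$ entries.

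\begin{theorem}\label{thm:high}
For every $c\in(0,1]$ there are a constant $C$ and a randomized algorithm with the following property. Given an instance of~\eqref{eq:problem} of any order with $\rho^*\geq c$, it runs in time polynomial in the size of the instance. With probability at least $1/2$, it returns $\W$ of rank at most $(R_0,\dots,R_p)$ with
\[
\rho(\W)\geq\exp\big(-Cq^{3/4}\log q\big).
\]
\end{theorem}

By Theorem~\ref{thm:main} we may assume $q\geq8$. Let $k$ be the largest even integer with $k^2\leq q/2$, and normalize $\norm{\T}=1$.

\subsection{Correlated Rounding}

\paragraph{Compression.}
Let $\theta=c/(4q^2)$. Let $\mat Q_i$ be the projection onto the eigenvectors of $\mat T_{(i)}\mat T_{(i)}^\top$ with eigenvalue at least $\theta/R_i$. Its rank is at most $R_i/\theta$. Put $\T'=(\mat Q_0\otimes\cdots\otimes\mat Q_p)\T$, and take a unit tensor $\Z$ of the prescribed ranks with $\ip{\T}{\Z}\geq\sqrt c$. Then
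\[
\ip{\T-\T'}{\Z}=\sum_i\Big\langle(\I-\mat Q_i)^{[i]}\T,\ \prod_{j<i}\mat Q_j^{[j]}\Z\Big\rangle
\leq\sum_i\sqrt{\theta/R_i}\,\sqrt{R_i}=\frac{\sqrt c}2,
\]
by duality of the operator and trace norms of the mode-$i$ unfoldings. So the maximum of $F$ for $\T'$ is at least $c/4$, and in particular $\norm{\T'}^2\geq c/4$. Projections inside the ranges of the $\mat Q_i$ have the same value for $\T$ and $\T'$.

We restrict to these ranges, renormalize, lower $R_i$ to the new dimension if necessary, and rename $c/4$ as $c$. This costs a constant factor, and from now on $\theta d_i\leq R_i$.

\paragraph{Relaxation.}
We look for a centered Gaussian vector $g$ with three kinds of components:
\begin{itemize}
\item a scalar $\nu$;
\item for each mode $i$, a symmetric matrix $\P_i$ with $\Tr\P_i=R_i\nu$;
\item for each set $J$ of $k$ modes, a symmetric operator $\V_J$ on these modes.
\end{itemize}
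With $\N_i=\nu\I-\P_i$, we require
\begin{gather}
\E\nu^2\leq1,\qquad\E\N_i^2\preceq\I,\qquad\E\V_J^2\preceq\I,\qquad\E\norm{\P_i}^2\leq R_i,\label{eq:c1}\\
\ip{\T}{\E[\nu\V_J]\,\T}\geq c,\label{eq:c2}\\
\sum_{i\in J'}\big\|\E[\N_i\otimes\V_{J'\setminus i}]\,\T\big\|^2\leq1\quad\text{whenever }|J'|=k+1,\label{eq:c3}\\
\E[\P_i\otimes\V_J]\succeq0,\qquad\E[\N_i\otimes\V_J]\succeq0\quad\text{whenever }i\notin J.\label{eq:c4}
\end{gather}
This is a semidefinite program of polynomial size in the covariance of $g$. To see that it is feasible, take $\nu$ standard normal, $\P_i=\nu\P_i^*$ and $\V_J=\nu\bigotimes_{j\in J}\P_j^*$, where the $\P_i^*$ are optimal projections. The operators in~\eqref{eq:c3} are then projections with mutually orthogonal ranges, and the other constraints are immediate.

We argue with an exact solution. A solution with exponentially small violations can be computed in polynomial time. After rescaling it to satisfy~\eqref{eq:c1}, the three moment estimates below change by negligible amounts.

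\paragraph{Rounding.}
Sample $g$ and set
\begin{equation}\label{eq:correlated}
\M_i(g)=\frac{\min(\P_i^2,\nu^2\I)}{\max(\nu^2,\norm{\P_i}^2/R_i)},\qquad
\M_i'(g)=\Big(1-\frac1q\Big)\M_i(g)+\frac\theta q\,\I .
\end{equation}
Both matrices belong to $\F(R_i)$. Round the $\M_i'(g)$ by Proposition~\ref{prop:round}, repeat, and keep the best outcome.

\subsection{Theoretical Analysis}

The idea is to tilt the law of $g$ using $k$ disjoint blocks of modes. Under the tilted law, most of the other modes lose almost nothing. Removing the tilt costs only a factor $e^{O(k)}$.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
We show that $\E F(\M_0'(g),\dots,\M_p'(g))\geq\exp(-O(q^{3/4}\log q))$, with constants depending on $c$. Since $0\leq F\leq1$, a total of $\exp(O(q^{3/4}\log q))=2^{O(q)}$ trials then reaches half of this value with probability at least $1/2$.

\emph{Weights.}
A centered Gaussian symmetric matrix $\V=\sum_a\xi_a\V_a$ with $\E\V^2\preceq\I$ satisfies $\E\V^4\preceq3\I$. Indeed, for a unit vector $\psi$, Wick's formula writes $\E\norm{\V^2\psi}^2$ as
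\[
\Big\|\sum_a\V_a^2\psi\Big\|^2+\sum_{a,b}\norm{\V_a\V_b\psi}^2+\sum_{a,b}\ip{\V_a\V_b\psi}{\V_b\V_a\psi},
\]
and each of the three terms is at most $1$. We also use $\E\norm{z}^4\leq3(\E\norm{z}^2)^2$ for centered Gaussian vectors $z$. Define
\[
w_J(g)=\tfrac12\big((\I+\V_J)^2+\I-\E\V_J^2\big)\succeq0 .
\]
For every linear function $\ell$ of $g$,
\begin{equation}\label{eq:weights}
\E w_J=\I,\qquad\E[\ell\,w_J]=\E[\ell\,\V_J],\qquad\E w_J^2\preceq9\I .
\end{equation}
The second identity holds because odd moments vanish. The bound follows from $(\E\norm{w_J\psi}^2)^{1/2}\leq(2+2+\sqrt3)/2$.

\emph{Two probability laws.}
Draw uniformly random disjoint sets $J_1,\dots,J_k$ of $k$ modes each. Let $O$ be the set of the other modes, so that $|O|\geq q/2$. Independently, draw copies $g_1,\dots,g_k$ of $g$, and use bars for the components of their average $\bar g$. Formula~\eqref{eq:correlated} is invariant under scaling of $g$, so we may analyze it at $\bar g$.

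Let $\mathbb P$ be the law under which a multi-index $x$ is then drawn from the spectral distribution, in eigenbases of the $\bar\P_i$. Write $m_i$ and $n_i$ for the eigenvalues of $\M_i(\bar g)$ and $\bar\N_i$ with index $x_i$.

Let $\boldsymbol\Pi_x$ be the product over $i\in O$ of the projections onto the eigenvectors indexed by $x_i$. Put $w=\bigotimes_lw_{J_l}(g_l)$, which acts on the modes outside $O$. The tilted law $\Q$ on the blocks, the $g_l$ and $(x_i)_{i\in O}$ is defined by replacing the weight $\ip{\T}{\boldsymbol\Pi_x\T}$ by $\ip{\T}{(w\otimes\boldsymbol\Pi_x)\T}$. By~\eqref{eq:weights} it is a probability law, and the blocks remain uniform under it.

Given the blocks and any of the other samples, the density of $g_l$ under $\Q$, relative to its Gaussian law, is $\ip{\psi}{w_{J_l}(g_l)\psi}$. Here $\psi$ is the unit tensor obtained by applying to $\T$ the square roots of the weights of the given samples and normalizing. Likewise, a pair $(g_l,g_{l'})$ has conditional density $\ip{\psi}{(w_{J_l}(g_l)\otimes w_{J_{l'}}(g_{l'}))\psi}$. By~\eqref{eq:weights} these densities have $L^2$ norms at most $3$ and $9$, respectively.

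\emph{First estimate: $\bar\nu$ is often large.}
By~\eqref{eq:c2} and~\eqref{eq:weights}, $\E_\Q\bar\nu\geq c$. By Cauchy--Schwarz, $\E_\Q\nu(g_l)^2\leq3\sqrt3\leq6$, so $\E_\Q\bar\nu^2\leq6$. Thus $c\leq c/2+\sqrt{6\,\Q(\bar\nu\geq c/2)}$, that is,
\begin{equation}\label{eq:est1}
\Q(\bar\nu\geq c/2)\geq c^2/24 .
\end{equation}

\emph{Second estimate: $n_i$ is small.}
Fix the blocks and $i\in O$. Then
\[
\E_\Q n_i^2=\frac1{k^2}\sum_{l,l'}\E\big\langle\T,(w\otimes\N_i(g_l)\N_i(g_{l'}))\T\big\rangle .
\]
The weights of all blocks other than $J_l$ and $J_{l'}$ integrate to $\I$. A term with $l=l'$ is then at most $3\sqrt3\leq6$ by Cauchy--Schwarz. By~\eqref{eq:weights}, a term with $l\neq l'$ equals $\ip{\mat B_l\T}{\mat B_{l'}\T}$, where $\mat B_l=\E[\N_i\otimes\V_{J_l}]$. When the blocks and $i\in O$ are uniformly random, $\norm{\mat B_l\T}^2$ has mean at most $1/(k+1)$ by~\eqref{eq:c3}. So $n_i^2$ has mean at most $7/k$, and
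\begin{equation}\label{eq:est2}
\E_\Q\sum_{i\in O}|n_i|\leq3q/\sqrt k .
\end{equation}

\emph{Third estimate: the rank budget is nearly respected.}
Fix the blocks and $i\in O$, and let $\Delta_i=(\norm{\bar\P_i}^2/R_i-\bar\nu^2)_+$. This is the positive part of $k^{-2}\sum_{l,l'}u(g_l,g_{l'})$, where
\[
u(g,g')=\frac{\Tr(\P_i(g)\P_i(g'))}{R_i}-\nu(g)\nu(g')=-\frac{\Tr(\P_i(g)\N_i(g'))}{R_i}.
\]
Since $u(g,g)\leq\norm{\P_i(g)}^2/R_i$, the diagonal terms contribute at most $6/k$ to $\E_\Q\Delta_i$.

Let $l\neq l'$. For symmetric matrices, $\Tr(\P\N)=\ip{\mathrm{vec}\,\I}{(\P\otimes\N)\,\mathrm{vec}\,\I}$. By~\eqref{eq:weights}, the operator
\[
-R_i\,\E\big[u(g_l,g_{l'})\,w_{J_l}(g_l)\otimes w_{J_{l'}}(g_{l'})\big]
\]
is therefore obtained from $\E[\P_i\otimes\V_{J_l}]\otimes\E[\N_i\otimes\V_{J_{l'}}]$ by contracting the two copies of mode $i$ with $\mathrm{vec}\,\I$ on both sides. It is positive semidefinite by~\eqref{eq:c4}. Hence, under $\Q$, the mean of $u(g_l,g_{l'})$ given any of the other samples is nonpositive.

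Moreover, $|u(g,g')|\leq\varphi(g)\varphi(g')$, where $\varphi^2=\norm{\P_i}^2/R_i+\nu^2$ satisfies $\E\varphi^4\leq12$. So $\E_\Q u(g_l,g_{l'})^2\leq9\cdot12$.

Along a perfect matching of $\{1,\dots,k\}$, the $k/2$ values of $u$ are thus increments of a supermartingale. Their sum is at most its martingale part, whose second moment is at most $54k$. The positive part of their average then has mean at most $15/\sqrt k$. The average of $u$ over all pairs is an average of such matching averages, so by convexity
\begin{equation}\label{eq:est3}
\E_\Q\Delta_i\leq6/k+15/\sqrt k\leq21/\sqrt k .
\end{equation}

\emph{Removing the tilt.}
By~\eqref{eq:correlated}, $m_i=\min\{(\bar\nu-n_i)^2,\bar\nu^2\}/(\bar\nu^2+\Delta_i)$. When $\bar\nu\geq c/2$, this gives
\[
1-m_i\leq\frac{\Delta_i}{\bar\nu^2}+\frac{2|n_i|}{\bar\nu}\leq\frac4{c^2}(\Delta_i+|n_i|).
\]
Let $\Lambda=4608\,q/(c^4\sqrt k)$, and let $G$ be the event $\sum_{i\in O}(1-m_i)\leq\Lambda$. By \eqref{eq:est1}, \eqref{eq:est2}, \eqref{eq:est3} and Markov's inequality,
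\[
\Q(G)\geq\frac{c^2}{24}-\frac{96\,q}{c^2\sqrt k\,\Lambda}=\frac{c^2}{48}.
\]
Let $\boldsymbol\Pi_G$ be the sum of the $\boldsymbol\Pi_x$ over the outcomes in $G$. It is a projection, so Cauchy--Schwarz and~\eqref{eq:weights} give
\[
\Q(G)=\E\ip{w\T}{\boldsymbol\Pi_G\T}\leq3^k\,\mathbb P(G)^{1/2}.
\]
Hence $\mathbb P(G)\geq e^{-O(k)}$.

\emph{From $O$ to all modes.}
Let $D=\sum_{i=0}^p(1-m_i)$. Under $\mathbb P$, the set $O$ is uniform and independent of $(m_0,\dots,m_p)$. Markov's inequality, Maclaurin's inequality and the bound $e^{-y}\leq1-y/2$ on $[0,1]$ give
\[
\mathbb P(G\mid m)\leq e^\Lambda\,\E_O\prod_{i\in O}e^{-(1-m_i)}
\leq e^\Lambda\Big(1-\frac D{2q}\Big)^{|O|}\leq e^{\Lambda-D/4}.
\]
Therefore $\E e^{-D/4}\geq e^{-\Lambda-O(k)}=e^{-O(q^{3/4})}$.

Finally, the eigenvalue $m_i'$ of $\M_i'(\bar g)$ is at least $m_i(1-1/q)+(1-m_i)\theta/q$, and hence at least $(1-1/q)^{m_i}(\theta/q)^{1-m_i}$. So $\prod_im_i'\geq\frac14e^{-D\log(q/\theta)}$. By~\eqref{eq:spectral} and Jensen's inequality,
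\[
\E F\geq\tfrac14\big(\E e^{-D/4}\big)^{4\log(q/\theta)}\geq\exp\big(-O(q^{3/4}\log q)\big).\qedhere
\]
\end{proof}

\section{Conclusion}

We showed that regression under a multilinear rank constraint admits a dimension-free guarantee at every noise level. If a fraction $\rho$ of the variance can be explained, then essentially $\rho^{p+1}$ can be explained in polynomial time. For each $p\geq2$, this exponent and the exponent of the extra rank needed for a constant factor are optimal, conditionally on the Small-Set Expansion Hypothesis. For fixed $\rho$ the dependence on the order is subexponential. We have no matching lower bound in that regime and do not claim that the exponent $3/4$ is optimal.

\end{document}
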